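\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection.\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cS}{\mathcal S}
\newcommand{\hr}{\hat\varrho}

\title{Linear statistics in chaotic cavities with equal and unequal leads:\\
counting the phase transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the rate function $\Psi$ of a linear statistic $A=\sum_i a(T_i)$ of the
transmission eigenvalues of a chaotic cavity with ideal leads, for any Dyson index
$\beta>0$ and any limiting ratio $\kappa\ge1$ of the channel numbers. We treat real-analytic
$a$ with $2a''a''''\le3(a''')^2$, a class that contains all integer moments and all charge
cumulants. For $\kappa=1$ we prove that $\Psi$ has at most $2r+6$ phase transitions, where $r$
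is the number of zeros of $a''$ in $(0,1)$, and that $2r+4$ can be reached. For $\kappa>1$ and
increasing $a$ with $a''>0$, there are exactly three, two or one transitions according as
$\kappa$ is below, at or above an explicit threshold. At the threshold $\Psi$ has a
singularity of exponent $7/3$. We obtain the number and the nature of the transitions of every
integer moment, and of the shot noise, at every lead ratio. This answers, and extends to
unequal leads, a question of Vivo, Majumdar and Bohigas, and corrects their last critical
point for the second moment.
\end{abstract}

\section{Introduction}

Consider a chaotic cavity connected to two ideal leads, which carry $N$ and $N_2\ge N$ open
channels. In Random Matrix Theory its transmission eigenvalues $T_i\in[0,1]$ have the joint
density \cite{Beenakker}
\begin{equation}\label{jpd}
P(T_1,\dots,T_N)=A_N\prod_{j<k}|T_j-T_k|^\beta\prod_{i=1}^N T_i^{\beta(N_2-N+1)/2-1}.
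\end{equation}
The usual transport observables are linear statistics $A=\sum_i a(T_i)$: the conductance
($a=T$), the shot noise ($a=T(1-T)$) and the integer moments ($a=T^n$).

For $N_2=N$, Vivo, Majumdar and Bohigas (VMB) \cite{VMB} derived a large deviation law for the
density of $A$ by the Coulomb gas method. They found two non-analytic points of the rate
function for the conductance, two for the shot noise and three for the second moment. They
asked how many occur for $n>2$, and noted the lack of a simple way to predict this number.
They mention unequal leads but do not treat them.

Further cases with equal leads have since been solved, among them the Andreev conductance
\cite{Damle} and the joint law of conductance and shot noise \cite{CFV1}. The general problem of
finding the critical points and their order is raised in \cite{CFV2}, and transitions caused
by a wall are studied in \cite{CFLV}. The closest rigorous work comes from potential theory.
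The supports that occur in a monomial field on an interval were found in \cite{DKM,KD,DDK}, so
for equal leads the sequence of phases of the moments is essentially contained in those papers.
In a fixed field the support grows with the total charge \cite{BR} and varies analytically at
regular values \cite{KM}. The local behaviour at the basic singularities of polynomial fields is
described in \cite{Eynard,MOR}, and phase diagrams of some particular fields are given in
\cite{MOR,OS}.

The purpose of this paper is to count the transitions for a whole class of statistics, by a rule
that does not involve the degree, and to solve the problem with unequal leads for all the
observables of \cite{VMB}. Unequal leads add a charge at $T=0$ that scales with the gas, so the
field is no longer fixed, and the phase diagrams change. Our main tool compares two Schwarzian
derivatives. That of a Cauchy transform is nonnegative, a classical fact of Loewner's theory
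\cite{Donoghue}, while that of $a'$ is nonpositive for the statistics we treat. The latter
hypothesis is familiar from interval dynamics \cite{Singer}.

Section~\ref{s:sum} states the results. Section~\ref{s:gas} sets up the Coulomb gas, adapting
ideas of \cite{DKM,BR,KM,MOR} to the walls and the charge at the origin. Section~\ref{s:count}
proves the counting rule. Sections~\ref{s:mom} and \ref{s:shot} treat the moments and the shot
noise, and Section~\ref{s:concl} concludes. Two proofs are placed in appendices.

\section{Summary of results}\label{s:sum}

Throughout, $\beta>0$, the function $a$ is nonconstant and real-analytic on $[0,1]$, and
$N_2/N\to\kappa\in[1,\infty)$. Put
\[
\alpha=\frac{\kappa-1}2,\qquad \lambda=\frac{\alpha}{1+\alpha}=\frac{\kappa-1}{\kappa+1}.
\]
Let $U^\mu(z)=-\int\log|z-s|\,d\mu(s)$, $I(\mu)=\int U^\mu d\mu$ and
$\cS[\mu]=I(\mu)-2\alpha\int\log T\,d\mu$. Locally uniformly for $\min a<x<\max a$, the density
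of $A$ satisfies
\begin{equation}\label{LD}
\lim_{N\to\infty}\Big[-\frac{2\log\mathcal P_A(Nx,N)}{\beta N^2}\Big]
=\Psi(x):=\min\Big\{\cS[\mu]:\int a\,d\mu=x\Big\}-\min\cS ,
\end{equation}
where the minima are over probability measures on $[0,1]$. For probabilities this type of
statement is standard \cite{HP}. Appendix~\ref{a:ld} proves it for the density.

We call the zero of $\Psi$ the \emph{mean}. A \emph{phase transition} is a point $x_c$ at which
$\Psi$ is not real-analytic. We say that it is
\begin{itemize}
\item \emph{ordinary} if $\Psi''$ has finite and unequal one-sided derivatives at $x_c$;
\item \emph{multicritical} if $|\Psi''(x)-\Psi''(x_c)|\sim C|x-x_c|^{1/3}$ with $C>0$;
\item \emph{logarithmic} if $|\Psi''(x)-\Psi''(x_c)|$ lies between two positive multiples of
$1/\log(1/|x-x_c|)$ as $x\to x_c$ from the side of the mean.
\end{itemize}
On every range of $x$ covered by the four theorems below, we also prove that $\Psi$ is $C^2$,
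that $\Psi''>0$, and that $\Psi'''$ fails to exist at each transition.

\medskip\noindent{\bf A counting rule.} Our hypothesis is
\begin{equation}\label{S}
2a''a''''\le3(a''')^2\quad\text{on }[0,1].
\end{equation}
It says that $|a''|^{-1/2}$ is convex between the zeros of $a''$. It holds when $a''$ is a
polynomial with only real zeros, since $\log|a''|$ is then concave. This covers the moments and,
by Rolle's theorem, the charge cumulants $a=(T(1-T)\,d/dT)^{j-1}T$. It also holds for the
Andreev conductance $2T^2/(2-T)^2$, for which $|a''|^{-1/2}\propto(2-T)^2(1+T)^{-1/2}$.

\begin{theorem}\label{t:count}
Assume \eqref{S}, and let $r$ be the number of distinct zeros of $a''$ in $(0,1)$, with $r=0$ if
$a$ is affine.
\begin{enumerate}
\item[(i)] If $\kappa=1$, there are at most $2r+6$ transitions. For every $r$ some polynomial
satisfying \eqref{S} has at least $2r+4$.
\item[(ii)] If $\kappa>1$ and $a$ is increasing, there are at most $2r+2$ transitions above the
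mean.
\end{enumerate}
\end{theorem}

\noindent{\bf Convex statistics with unequal leads.} For increasing convex $a$ define
\begin{equation}\label{F}
F(M)=\frac1\pi\int_M^1a'(T)\sqrt{\frac{1-T}{T-M}}\,dT,\qquad
\Phi(M)=\frac{2M^{3/2}F'(M)}{F(M)+2MF'(M)} .
\end{equation}
Let $\lambda_a<1$ be the maximum of $\Phi$ on $\{M\in(0,1):F'(M)\ge0\}$, or $0$ if this set is
empty. Put $\kappa_a=(1+\lambda_a)/(1-\lambda_a)$.

\begin{theorem}\label{t:convex}
Let $\kappa>1$. Let $a$ be increasing and satisfy \eqref{S}, with $a''>0$ on $(0,1)$ or
$a''\equiv0$. Below the mean there is exactly one transition, and it is ordinary. Above the mean:
\begin{enumerate}
\item[(i)] if $\kappa<\kappa_a$ there are exactly two, an ordinary one followed by a logarithmic
one;
\item[(ii)] if $\kappa=\kappa_a$ there is exactly one, and it is multicritical;
\item[(iii)] if $\kappa>\kappa_a$ there is none.
\end{enumerate}
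\end{theorem}

For the conductance $F=(1-M)/2$, so $\kappa_a=1$.

\medskip\noindent{\bf Distribution of integer moments.} Write $c_j=\binom{2j}{j}4^{-j}$.

\begin{theorem}\label{t:mom}
Let $a=T^n$ with $n\ge2$. Then $\kappa_a=\kappa_n:=(1+m_n^{3/2})/(1-m_n^{3/2})$, where $m_n$ is the
unique positive root of
\begin{equation}\label{mn}
\sum_{j=1}^n\frac{j(2j+1)\,c_jc_{n-j}}{2n-2j-1}\,m^{j-1}=0 .
\end{equation}
For $1\le\kappa<\kappa_n$ there are exactly three transitions, which from left to right are
ordinary, ordinary and logarithmic. There are two for $\kappa=\kappa_n$ and one for
$\kappa>\kappa_n$.
\end{theorem}

For example, $\kappa_2=(5\sqrt5+1)/(5\sqrt5-1)\approx1.196$ and $\kappa_3\approx1.563$. For $n=2$
and $\kappa=1$ the last transition is at $x\approx0.830$, and not at the value $29/36$ given in
\cite{VMB} (Section~\ref{s:equal}).

\medskip\noindent{\bf Distribution of the shot noise.} Put
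$\kappa_P=(175+32\sqrt{10})/(175-32\sqrt{10})\approx3.742$.

\begin{theorem}\label{t:shot}
Let $a=T(1-T)$. Above the mean there is exactly one transition, and it is ordinary. The
transitions below the mean, in order of increasing distance from it, are exactly
\[
\begin{array}{ll}
1\le\kappa\le3: & \text{one ordinary};\\
3<\kappa<\kappa_P: & \text{one ordinary, then one logarithmic};\\
\kappa=\kappa_P: & \text{one multicritical};\\
\kappa>\kappa_P: & \text{none}.
\end{array}
\]
\end{theorem}

\section{The Coulomb gas method}\label{s:gas}

\subsection{The equilibrium density}

For real $p$ let $\mu^p$ be the probability measure that minimizes $\cS[\mu]+p\int a\,d\mu$. It
exists, is unique and is characterized by the variational conditions below
\cite[Ch.~I]{ST}. Uniqueness makes it weakly continuous in $p$. The function
$x(p)=\int a\,d\mu^p$ is continuous and nonincreasing, with limits $\max a$ and $\min a$.
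Moreover $\Psi(x(p))=\cS[\mu^p]-\min\cS$, and $-p$ is a slope of the convex function $\Psi$ at
$x(p)$. At $p=0$ the density is
\[
\varrho^0(T)=\frac{1+\alpha}{\pi T}\sqrt{\frac{T-\lambda^2}{1-T}},\qquad\lambda^2<T<1 .
\]

We treat the two signs of $p$ separately. Put $V=a$ if $p>0$ (below the mean) and $V=-a$ if $p<0$
(above the mean). Put $t=2/|p|$ and $\mu_t=t\mu^p$. The variational conditions read
\begin{equation}\label{EL}
w_t(T):=V(T)-\alpha t\log T+U^{\mu_t}(T)-\ell_t\ \ge0,\qquad
w_t=0\ \text{ on }B_t:=\operatorname{supp}\mu_t ,
\end{equation}
for a constant $\ell_t$. Let $K_t=\{w_t=0\}$, and set $\mu_0=0$, $w_0=V-\min V$. The function
analogous to $w_t$ for $\mu^0$ is denoted $w^0$. It vanishes on $[\lambda^2,1]$ and is positive to
the left of this interval. Define
\[
y_t(z)=V'(z)-\frac{\alpha t}z-\int\frac{d\mu_t(s)}{z-s}.
\]

As in \cite{DKM}, the square of $y_t$ continues across the support. Indeed, the energy is stationary
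under the vector field $s(1-s)/(z-s)$, which preserves the walls $0$ and $1$. With
$W(z)=z(1-z)V'(z)-\alpha t(1-z)$, this gives
\begin{equation}\label{R}
R_t(z):=z(1-z)y_t(z)^2=\frac{W(z)^2}{z(1-z)}-t^2-2\int\frac{W(z)-W(s)}{z-s}\,d\mu_t(s).
\end{equation}
So $R_t\not\equiv0$ is analytic near $[0,1]$, except for a pole at $0$ of residue $\alpha^2t^2$, and
is continuous in $t$. It follows that $\mu_t$ has a density $\varrho_t$, with
$y_t(T+i0)=w_t'(T)+i\pi\varrho_t(T)$. The weighted density
\[
\hr_t:=\sqrt{T(1-T)}\,\varrho_t=\pi^{-1}\sqrt{\max(-R_t,0)}
\]
and $w_t$ are jointly continuous in $(t,T)$, with $T>0$ if $\alpha>0$. The set $B_t$ consists of
finitely many intervals, called \emph{bands}, and avoids $0$ if $\alpha>0$.

A wall at which $\hr_t>0$ is a \emph{hard edge}. The points $b\in K_t$ with $\hr_t(b)=0$ are zeros of
$R_t$, hence finite in number. Each is one of the following:
\begin{itemize}
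\item an \emph{isolated point} of $K_t$;
\item an \emph{interior zero} of index $k\ge1$, where $\varrho_t\sim C(T-b)^{2k}$;
\item a \emph{soft edge} of index $k\ge1$, where $\varrho_t\sim C|T-b|^{k-1/2}$ on one side.
\end{itemize}
A soft edge in $(0,1)$ will be called \emph{free}. \emph{The index of a free edge is odd.} For if
the band is on the left, then $y_t\sim C'(z-b)^{k-1/2}$ with $C'>0$, because $w_t\ge0$ on the right.
Positivity of $\varrho_t$ then requires $\sin((k-\frac12)\pi)>0$.

All the points listed, except free edges of index $1$, are \emph{singular}. A value $t>0$ is singular
if it has a singular point, and \emph{regular} otherwise.

We shall use the maximum principle together with two boundary facts. At a point of $[0,1]$ where a
difference of our potentials is maximal over $\mathbb C$, the corresponding difference of weighted
densities is nonnegative. A positive harmonic function that vanishes at the tip of a slit grows at
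least like the square root of the distance along the continuation of the slit (Hopf's lemma).

\subsection{Regular values}

Let $B$ be a finite union of intervals with end points $e_j$, avoiding $0$ if $\alpha>0$. Let $\nu_B$
be the signed measure of mass $0$ on $B$ for which $V+U^{\nu_B}$ is constant on $B$. Let $g_B$ and
$\omega_B$ be the Green function and the harmonic measure of $\overline{\mathbb C}\setminus B$, and
put
\[
\sigma_B=(1+\alpha)\omega_B^\infty-\alpha\omega_B^0,\qquad
q_B=(1+\alpha)g_B(\cdot,\infty)-\alpha g_B(\cdot,0)=\alpha\log|z|-U^{\sigma_B}+\text{const}.
\]
We use the same letters for the densities. The measure $\nu_B+t\sigma_B$ is the \emph{signed solution}
of mass $t$ of the equality in \eqref{EL} on $B$. It is unique because $I>0$ on nonzero measures of
mass zero. For a polynomial $\Pi_B$ whose degree is the number of intervals,
\begin{equation}\label{qprime}
\frac\alpha z+\int\frac{d\sigma_B(s)}{z-s}=\frac{\Pi_B(z)}{z\sqrt{\prod_j(z-e_j)}} .
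\end{equation}
In particular,
\begin{equation}\label{sig1}
\sigma_{[M,1]}(T)=\frac{(1+\alpha)(T-\lambda\sqrt M)}{\pi T\sqrt{(T-M)(1-T)}} .
\end{equation}
We write $\nu_t,\sigma_t,q_t$ when $B=B_t$.

\begin{lemma}\label{l:reg}
Suppose that all free edges at $t_0$ have index $1$, and hold the edges at the walls fixed. For $t$
near $t_0$ there is a unique nearby position of the free edges at which the signed solution has
vanishing density at those edges. It is analytic in $t$, and along this family
\begin{equation}\label{flow}
\partial_t\mu_t=\sigma_t,\qquad \partial_tw_t=-q_t .
\end{equation}
If $t_0$ is regular, this family is the equilibrium measure, nearby values are regular, and $\Psi$ is
analytic near the corresponding $x$. The same holds at $p=0$.
\end{lemma}

\begin{proof}
The argument follows \cite{KM}. For the signed solution, $y=Q(z)/\sqrt{\prod_j(z-e_j)}$. Here $Q$ is the
Cauchy integral of $(V'(\zeta)-\alpha t/\zeta)\sqrt{\prod_j(\zeta-e_j)}$ around the convex hull of $B$,
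plus a polynomial. The polynomial is fixed by the mass and by the conditions $\int y=0$ over the bounded
gaps. This linear system is nonsingular by uniqueness, so $Q$ is analytic in $(z,e,t)$.

We must solve $Q(e_i)=0$ at the free edges. At a solution, $\partial_{e_j}y$ has only inverse square root
singularities, so it is the Cauchy transform of a measure of mass zero with constant potential on $B$.
It therefore vanishes, and $\partial_{e_j}Q(z)=-Q(z)/(2(z-e_j))$. The Jacobian of the equations is thus
diagonal, with entries $Q'(e_j)/2\neq0$. The implicit function theorem gives the family, and
$\partial_{e_j}y=0$ gives \eqref{flow}.

At a regular value, the continuity of $R_t$ and $w_t$ preserves the simple zeros and the strict
inequalities, so the equilibrium measure belongs to the family. Since
$\partial_t(\mu_t/t)=-\nu_t/t^2$ and $\int V\,d\nu_t=-I(\nu_t)$, we get $x'(p)=-I(\nu_t)/2$. This is
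negative because $V$ is not constant on $B_t$. Hence $\Psi'(x)=-p$ is analytic. Near $p=0$ the same proof
applies after division by $t$.
\end{proof}

At a free edge $e$ of index $1$, let $\varrho_t\sim C_e|T-e|^{1/2}$ and
$\Omega_e=\lim|T-e|^{1/2}\sigma_t(T)$. By \eqref{flow}, the edge moves into the gap with velocity
$v_e=2\Omega_e/C_e$. At regular values we have
\begin{equation}\label{Had}
\Psi''=\frac2{I(\nu_t)},\qquad
\frac{d}{dt}I(\nu_t)=\pi^2t^2\sum_{e\text{ free}}\Omega_e^2\,v_e .
\end{equation}
The second identity is Hadamard's variational formula. To check it, note that $-I(\nu_B)$ is the minimum
of $I(\nu)+2\int V\,d\nu$ over measures of mass zero on $B$. Moving $B$ along the vector field $1/(z-s)$
gives
\[
\sum_j\frac{\partial_{e_j}I(\nu_B)}{z-e_j}
=\Big(\int\frac{d\nu_B(s)}{z-s}\Big)^2-2\int\frac{V'(s)\,d\nu_B(s)}{z-s}.
\]
Now take residues and use $\nu_t=\mu_t-t\sigma_t$.

\subsection{Singular values}

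Call a singular point $b$ \emph{advancing} if the following quantity is positive: $q_t(b)$ for an isolated
point, $\sigma_t(b)$ for an interior zero, and $\lim|T-b|^{1/2}\sigma_t(T)$ for a soft edge.

\begin{lemma}\label{l:sing}
Let $t_c$ be an isolated singular value, all of whose singular points are advancing, and let $x_c$
correspond to it. As $t$ increases through $t_c$, one band is born at each isolated point and one gap
closes at each interior zero. At a soft edge at a wall, a free edge arrives and becomes hard. A singular
free edge continues as a single edge.

Near $x_c$ the function $\Psi''$ is continuous and positive, and it is not differentiable at $x_c$. The
transition is logarithmic if there is an isolated point. It is ordinary if there is none and all indices
are $1$. It is multicritical if the only singular point is a free edge of index $3$.
\end{lemma}

\begin{proof}
\emph{Continuity.} On each side of $t_c$ the number of edges is constant, and the free edges tend to
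points of $K_{t_c}$ where $\hr_{t_c}=0$. Bands and gaps that shrink to points do not affect the limits of
Green functions and harmonic measures. So $\sigma_t\to\sigma_{t_c}$ weakly, the polynomials in
\eqref{qprime} converge, and $I(\nu_t)=-\int V\,d\nu_t$ is continuous. Thus $\Psi''$ is continuous and
positive, and $x-x_c$ is asymptotically proportional to $t-t_c$.

\emph{The local picture.} Let $b$ be singular. Then $q_{t_c}>0$ in a complex neighbourhood of $b$, off the
bands. By \eqref{qprime}, $q_t\ge0$ on a small circle around $b$ when $t$ is near $t_c$. The maximum
principle gives $q_t>0$ inside the circle, off the bands. Hence $\sigma_t>0$ there, and $v_e>0$ for all
free edges near $b$.

These edges therefore tend to $b$ monotonically. For $t<t_c$, right ends of bands lie to the left of $b$
and left ends lie to its right. For $t>t_c$ the positions are reversed. Since ends alternate, there is at
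most one of each kind. At an interior zero or a soft edge at a wall, a gap must be present before $t_c$,
because $\hr_t(b)$ cannot increase to zero. At an isolated point a band must be present after $t_c$,
because $w_t(b)$ cannot decrease from zero. This proves the first paragraph of the statement.

\emph{The rates.} Put $\varepsilon=|t-t_c|$ and integrate \eqref{Had} from $t_c$ to $t$. The edges that tend
to nonsingular points contribute $L(t-t_c)+o(\varepsilon)$, with the same $L$ on both sides. The singular
points contribute terms that all have the sign of $t-t_c$. We compute their sizes, writing $\Omega>0$ for
the quantity in the definition of an advancing point.

(a) Let $b$ be a soft edge of index $k$, and $\delta=|e(t)-b|$. For $t<t_c$ and $T$ between $e(t)$ and $b$,
we have $\varrho_{t_c}(T)=\int_t^{t_c}\sigma_s(T)\,ds$. On the band,
$\sigma_s(T)=(\Omega+o(1))|T-e(s)|^{-1/2}$. Multiply by $|T-e(t)|^{-1/2}$ and integrate in $T$. The left
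side is asymptotic to $C\delta^k$ and the right side to $\pi\Omega\varepsilon$. So the contribution is
asymptotic to a positive multiple of $\varepsilon^{1/k}$. For a free edge and $t>t_c$, the same calculation
applies to $|w'_{t_c}|=\int_{t_c}^t|q_s'|\,ds$ and gives the same constant.

(b) Let $b$ be an interior zero of index $k$. Let the gap at time $s<t_c$ be $(e_-(s),e_+(s))$, with length
$\delta_s$ and midpoint $\bar e_s$. By \eqref{qprime},
\[
\sigma_s(T)=(\Omega+o(1))\frac{|T-\xi_s|}{\sqrt{(T-e_-(s))(T-e_+(s))}}
\]
on the adjacent bands. Here $\xi_s=\bar e_s+o(\delta_s)$, because $q_s'$ integrates to zero over the gap.
Thus $\Omega_e^2\sim\Omega^2\delta_s/4$, and the contribution is asymptotic to a positive multiple of
$\delta_t^2$.

Let $\langle\cdot\rangle$ be the arcsine average over the gap at time $t<s$. The function
\[
\frac{z-\xi_s}{\sqrt{(z-e_-(t))(z-e_-(s))(z-e_+(s))(z-e_+(t))}}
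\]
is the Cauchy transform of a probability measure of mean $\bar e_t+\bar e_s-\xi_s$. Averaging
$\varrho_{t_c}=\int_t^{t_c}\sigma_s\,ds$ therefore gives
\[
\langle\varrho_{t_c}\rangle\sim\Omega\varepsilon,\qquad
\langle(T-\bar e_t)\varrho_{t_c}\rangle=o(\delta_t\varepsilon).
\]
Write $T=\bar e_t+\delta_tu/2$ and $b=\bar e_t-\delta_tu_0/2$, with $|u_0|\le1$. The two relations give
$\langle u(u+u_0)^{2k}\rangle\to0$. This is an odd polynomial in $u_0$ with positive coefficients, so
$u_0\to0$. The first relation then gives $\delta_t^{2k}\sim C\varepsilon$. The contribution is again
asymptotic to a positive multiple of $\varepsilon^{1/k}$.

(c) Let $b$ be isolated. Let the new band have length $\delta$ and $\sigma_t$-mass $m$. On this band, the
potential of its own part of $\sigma_t$ equals an analytic function that converges to $q_{t_c}$ near $b$.
The one-interval solution shows that $m\log(4/\delta)\to\Omega$, and that $\sigma_t$ is $m+O(\delta)$ times
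the arcsine density. Hence $\pi^2\Omega_e^2\sim\Omega^2/(\delta\log^2\delta)$, and the contribution is
asymptotic to $t_c^2\Omega^2/\log(1/\delta)$.

On the new band $w_{t_c}=\int_{t_c}^tq_s\,ds=O(\varepsilon)$, so $\delta=O(\varepsilon^{1/j})$, where $j$ is
the order of vanishing of $w_{t_c}$ at $b$. The $\mu_t$-mass $\eta>0$ of the band satisfies
$\eta\le C\sqrt\delta$ and $d\eta/dt=m\ge c\sqrt\eta$. So $\delta\ge c\varepsilon^4$, and $\log(1/\delta)$ is
comparable to $\log(1/\varepsilon)$.

These contributions cannot cancel. If there is no isolated point and all indices are $1$, they are linear
and occur only for $t<t_c$. In every other case they make a difference quotient unbounded. The assertions
follow from $\Psi''=2/I(\nu_t)$.
\end{proof}

\section{Counting the transitions}\label{s:count}

\subsection{Growth of the support}

We say that we are in the \emph{monotone case} if $\kappa=1$, or if $\kappa>1$ and $V$ is decreasing. Put
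$X=[0,1]$ in the first situation and $X=(\lambda^2,1]$ in the second.

\begin{lemma}\label{l:mono}
For any $\kappa$, if $V(1)=\min V$ then $1$ is a hard edge for all $t>0$. In the monotone case, $\mu_t$
increases with $t$, all singular points are advancing, and there is a continuous $\tau:X\to[0,\infty)$ with
\[
K_t=\{\tau\le t\},\qquad\{\hr_t>0\}=\{\tau<t\}.
\]
\end{lemma}

\begin{proof}
Let $u=U^{\mu_t-t\mu^0}$. It is bounded, subharmonic off $B_t$ and superharmonic off $[\lambda^2,1]$. On
$(0,1]$ it equals $C+w_t-V-tw^0$. If $V(1)=\min V$, then $u\le C-V(1)\le u(1)$ on $B_t$. So $u$ is maximal at
$1$, and $\hr_t(1)\ge t\hr^0(1)>0$.

Now let $\kappa>1$ and let $V$ be decreasing. A point of $K_t$ to the left of $\lambda^2$ would give $u$ a
value below its minimum on $[\lambda^2,1]$, which is impossible. If $\lambda^2\in K_t$, then $u$ is minimal
there. This contradicts Hopf's lemma, since $u$ is nonconstant and is $C^1$ on $(0,1)$. Thus $K_t\subset X$ in
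the monotone case.

Let $0\le s<t$. On $X$, the difference $w_t-w_s$ equals $U^{\mu_t-\mu_s-(t-s)\mu^0}$ plus a constant. This
function is bounded, subharmonic off $B_t$ and nonpositive on $B_t$, hence nonpositive everywhere. It attains
its maximum $0$ on $K_s$. Therefore
\[
K_s\subset K_t,\qquad \hr_t\ge\hr_s+(t-s)\hr^0\quad\text{on }K_s .
\]
Let $\tau(T)$ be the first $t$ with $T\in K_t$. It is finite on $X$ because $\hr_t/t\to\hr^0$ as
$t\to\infty$. The two identities follow from the last display and continuity in $t$. They show that
$\{\tau\le t\}$ is closed and $\{\tau<t\}$ is open, so $\tau$ is continuous.

Finally, $q_t-q_{[\lambda^2,1]}=U^{\mu^0-\sigma_t}+\text{const}$ vanishes on $B_t$ and is bounded and
superharmonic off $B_t$. It is positive there unless $B_t=[0,1]$, in which case $\sigma_t$ is the arcsine
law. So $q_t>0$ on $X\setminus B_t$, $\sigma_t\ge\varrho^0$ on $B_t$, and the edge coefficients of $\sigma_t$
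are positive by Hopf's lemma.
\end{proof}

The level sets of $\tau$ are finite. Its local minima are the isolated points of the sets $K_t$, and its local
maxima in $(0,1)$ are the interior zeros.

\subsection{The Schwarzian argument}

Call a point of $(0,1)$ \emph{tight} at time $t$ if it is an interior zero or a free edge of index at least
$3$. Put
\[
D_t^{(j)}(T)=\int\frac{d(\mu_t+\alpha t\delta_0)(s)}{(s-T)^j},\qquad D_t=D_t^{(2)} .
\]
Off the support, $w_t''=V''+D_t$. The Cauchy--Schwarz inequality $(D^{(3)}_t)^2<D_t^{(2)}D_t^{(4)}$ reads
$3(D_t')^2<2D_tD_t''$ there. So $D_t^{-1/2}$ is concave on every gap.

\begin{lemma}\label{l:tight}
Let $b$ be tight at time $t$, or a soft edge of index at least $2$ at a wall. Then $V''(b)=-D_t(b)<0$. Under
\eqref{S}, every interior zero has index $1$ and every tight edge has index $3$.
\end{lemma}

\begin{proof}
We have $y_t(z)=O(|z-b|^{3/2})$, so $D_t(b)$ is finite. Expand $y_t$ along the vertical through $b$. The
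coefficient of $(z-b)^{j-1}$ is $V^{(j)}(b)/(j-1)!+D_t^{(j)}(b)$ as long as the integral converges
absolutely. The case $j=2$ gives the first claim.

If the index were larger than stated, then $y_t=O(|z-b|^4)$, and the coefficients with $j=2,3,4$ would all
vanish. Cauchy--Schwarz would give $3V'''(b)^2<2V''(b)V''''(b)$, contrary to \eqref{S}.
\end{proof}

The next lemma is the key step. It compares points that may be tight at different times.

\begin{lemma}\label{l:key}
Assume \eqref{S} and the monotone case. Over all $t>0$ together, each component of $\{V''<0\}$ in $(0,1)$
contains at most one tight point.
\end{lemma}

\begin{proof}
Suppose that $b\ne b'$ lie in one component and are tight at times $t\le t'$. Let $J$ be the closed segment
between them, and let $s=\min_J\tau\le t$. Then $\mu_s(J)=0$. By Lemmas \ref{l:mono} and \ref{l:tight},
$D_s\le|V''|$ at both ends of $J$, strictly if $s<t$.

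For $s>0$, the function $D_s^{-1/2}-|V''|^{-1/2}$ is continuous on $J$, and concave by \eqref{S}. So the
inequality at the ends holds on all of $J$. For $s=0$ it holds because $D_0=0$. Hence $w_s''\le0$ inside $J$,
strictly if $s<t$.

If $s<t$, the nonnegative function $w_s$ has a zero inside $J$, which strict concavity forbids. If $s=t$, then
$w_t(b)=w_t'(b)=0$, and concavity forces $w_t\equiv0$ on $J$. Since also $\varrho_t=0$ on $J$, we get
$R_t\equiv0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:count}]
Let $m$ be the total number of tight points for $V$. Between two local minima of $\tau$ there is a local
maximum, which is tight.

If $\kappa=1$, there are therefore at most $m+1$ local minima in $(0,1)$. With the tight points and the two
walls, this leaves at most $2m+3$ points that can be singular, each only at its own time $\tau$. At least one
of them has $\tau=0$. So there are at most $2m+2$ singular values. By Lemma~\ref{l:key}, the two values of $m$
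for $V=\pm a$ add up to at most $r+1$. This gives $2r+6$. The example is in Appendix~\ref{a:ex}.

If $\kappa>1$ and $V=-a$ is decreasing, then $\tau(1)=0$ and $0\notin X$. There are at most $m$ local minima
other than $1$, hence at most $2m\le2r+2$ singular values.

By Lemmas \ref{l:reg}--\ref{l:mono}, the transitions correspond exactly to the singular values, and $\Psi$ has
the regularity stated in Section~\ref{s:sum}.
\end{proof}

\subsection{Convex fields}

\begin{lemma}\label{l:cvx}
Let $\kappa>1$, let $V$ be convex, and let $V(1)>\min V$. There is exactly one singular value, and its
transition is ordinary.
\end{lemma}

\begin{proof}
Since $w_t''>0$ off the support, $K_t$ is an interval. By Lemma~\ref{l:tight}, the only possible singular point
is a soft edge of index $1$ at the wall $1$. It is advancing by \eqref{sig1}. Continue the signed solution with
this edge held fixed, as in Lemma~\ref{l:reg}. Its weighted density at $1$ has positive derivative in $t$, so
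the singular value is isolated. By Lemma~\ref{l:sing}, each singular value turns the right edge from free to
hard. Hence there is at most one.

For large $t$ the right edge is hard. On the other hand, integrating \eqref{EL} gives
\[
\ell_t\le\Big(t\cS[\mu^p]+2\int V\,d\mu^p\Big)-\min V .
\]
By minimality of $\mu^p$, the bracket tends to $2\min V$ as $t\to0$. So $w_t(1)\ge V(1)-\ell_t>0$ for small
$t$, and a singular value exists.
\end{proof}

\section{Distribution of the moments and of other convex statistics}\label{s:mom}

\subsection{Support on $[M,1]$}

Consider a signed solution on $[M,1]$ whose density vanishes at $M$. Then $y(z)\sqrt{(z-1)/(z-M)}$ is analytic
across the band, so its integral around the band is zero. Evaluating the three terms of $y$, we find that the
edge condition is
\begin{equation}\label{mass}
t\Big(1+\alpha-\frac{\alpha}{\sqrt M}\Big)=-\frac1\pi\int_M^1V'(T)\sqrt{\frac{1-T}{T-M}}\,dT .
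\end{equation}

\subsection{Unequal leads: proof of Theorem~\ref{t:convex}}

Lemma~\ref{l:cvx} settles the range below the mean. Let $V=-a$. Then $\tau(1)=0$, $\tau\to\infty$ at
$\lambda^2$, and there is at most one tight point. By Lemma~\ref{l:tight}, exactly one of the following holds.
\begin{enumerate}
\item[(A)] There is one interior zero, and one isolated point to its left at an earlier time.
\item[(B)] The function $\tau$ is decreasing, and there is one free edge of index $3$.
\item[(C)] The function $\tau$ is decreasing, and there is no singular value.
\end{enumerate}
By Lemma~\ref{l:sing} these give the conclusions of (i), (ii) and (iii). It remains to see which one occurs.

For $\lambda^2<M<1$, equation \eqref{mass} defines a signed solution of mass
\[
t(M)=\frac{F(M)}{(1+\alpha)(1-\lambda/\sqrt M)} .
\]
As in \eqref{flow}, the $M$-derivatives of its density and of its function $w$ are $t'(M)\sigma_{[M,1]}$ and
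$-t'(M)q_{[M,1]}$. By \eqref{sig1}, the coefficient of $\sqrt{T-M}$ in its density is therefore a positive
multiple of $-t'(M)$.

In cases (B) and (C) all these signed solutions are equilibrium measures. So $t'<0$ everywhere in case (C),
while in case (B) we have $t'\le0$ with equality at one point. In case (A), let $b$ be the isolated point and
$[M_b,1]$ the support at that time. The function $w$ vanishes at $b$ both for $M=b$ and for $M=M_b$. Hence
\[
\int_b^{M_b}t'(M)\,q_{[M,1]}(b)\,dM=0 .
\]
Here $q_{[M,1]}(b)>0$, by the last step in the proof of Lemma~\ref{l:mono}. Since $t$ is analytic and
nonconstant, $t'$ takes positive values.

Now $t'(M)$ has the sign of $2MF'(M)(\sqrt M-\lambda)-\lambda F(M)$. This is negative where $F'\le0$, and has
the sign of $\Phi(M)-\lambda$ where $F'\ge0$. On the latter set $\Phi(M)<\sqrt M$, so $\Phi(M)\ge\lambda$ already
implies $M>\lambda^2$. Also $F'(1)=-a'(1)/2<0$, so $\lambda_a<1$. Thus (A), (B) and (C) imply
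$\lambda<\lambda_a$, $\lambda=\lambda_a$ and $\lambda>\lambda_a$ respectively. \qed

\subsection{The threshold for $a=T^n$}

Write $\sqrt{(1-u)/(1-Mu)}=1-\sum_{j\ge1}d_j(M)u^j$. Then
$d_j(M)=\frac1\pi\int_M^1T^{j-1}\sqrt{(1-T)/(T-M)}\,dT>0$, and
\[
F(M)=nd_n(M)=n\sum_{j=0}^n\frac{c_jc_{n-j}}{2n-2j-1}M^j
=\frac n2(1-M)\,{}_2F_1\big(1-n,\tfrac32;2;1-M\big).
\]
For $n\ge2$ we have $F'(0)>0$. So $\lambda_a>0$, and it is attained at a critical point of $\Phi$. Direct
differentiation and the hypergeometric equation give
\[
\Phi'=\frac{\sqrt M\,F\,(3F'+2MF'')}{(F+2MF')^2},\qquad
3F'+2MF''=n\Big(2F'-\frac F{1-M}\Big).
\]
The equation $3F'+2MF''=0$ is \eqref{mn}. Its coefficients change sign once, so it has a unique positive root
$m_n$. At that root $F=2(1-M)F'$, and therefore $\lambda_a=m_n^{3/2}$. This proves Theorem~\ref{t:mom} for
$\kappa>1$. One finds $m_2=1/5$ and $m_3=(5+2\sqrt{15})/35$.

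\subsection{Equal leads and comparison with the VMB solution}\label{s:equal}

Let $\kappa=1$ and $V=\pm T^n$. The signed solution on $[0,1]$ is the one found in \cite{VMB}:
\[
\pi\hr_t=t\mp\varphi_n,\qquad \varphi_n(T)=nT^n-n\sum_{j=1}^n\frac{c_j}{2j-1}T^{n-j}.
\]
For $V=T^n$ there is no tight point, so $\tau$ increases from $\tau(0)=0$. The only singular point is the wall
$1$, and it has index $1$ by Lemma~\ref{l:tight}.

For $V=-T^n$, the function $-\varphi_n$ is positive and increasing at $0$ and negative at $1$. Its maximum $t_*$
is thus attained at some $b\in(0,1)$. This is an interior zero at time $t_*$, and by Lemma~\ref{l:key} it is the
only tight point. So $\tau$ decreases on $[b,1]$ and has exactly one local minimum $b_0$ in $[0,b)$. At time
$\tau(b_0)>0$ the support is an interval $[M,1]$, and
\[
y=-nh_M(z)\sqrt{\frac{z-M}{z-1}},\qquad h_M(z)=z^{n-1}-\sum_{j=1}^{n-1}d_j(M)z^{n-1-j}.
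\]
By Descartes' rule $h_M$ has one positive zero. That zero is the maximum of $w$ in $(b_0,M)$. Hence $b_0$ cannot
be an interior minimum of $w$, and $b_0=0$. Lemma~\ref{l:sing} now completes the proof of
Theorem~\ref{t:mom}. \qed

\medskip
The last transition is located by $w(0)=0$, that is,
\begin{equation}\label{last}
\int_0^Mh_M(T)\sqrt{\frac{M-T}{1-T}}\,dT=0 .
\end{equation}
Any root in $(0,1)$ places the zero of $h_M$ in $(0,M)$, and so gives a solution of \eqref{EL} with an isolated
point at $0$. The root is therefore unique. For $n=2$, equation \eqref{last} becomes
\[
(1+M)\sqrt M=(1-M)(1+3M)\operatorname{artanh}\sqrt M,\qquad M\approx0.5402 .
\]
The one-band formulas of \cite{VMB} then give
\[
p=-\frac8{(1-M)(1+3M)}\approx-6.639,\qquad x=\frac{15+27M+13M^2+9M^3}{16(1+3M)}\approx0.830 .
\]
VMB obtain $p=-6$ and $x=29/36$. Their two-band density vanishes with exponent $3/2$ at a free edge. It solves
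the differentiated saddle point equation, but that edge has even index, so the inequality in \eqref{EL} fails.

\subsection{Final results for the moments}

The proofs identify the support in every phase. Below the first transition it is a single band away from $1$.
Stationarity under dilations gives $npx=\kappa$ there, so $\Psi(x)=\text{const}-(\kappa/n)\log x$. Beyond the
first transition the band has a hard edge at $1$. If $\kappa<\kappa_n$, it splits at the second transition and its
left part disappears at the third. For $\kappa=1$ the Gaussian branch $x=c_n-pnc_n^2/4$ of \cite{VMB} places the
first two transitions at $c_n/2$ and $c_n+nc_n^2/(2t_*)$.

In each phase, $zy_t(z)$ is a polynomial times
$\big(\prod_{\rm free}(z-e)\big/\prod_{\rm hard}(z-e)\big)^{1/2}$. It equals $-\alpha t$ at $0$ and
$zV'(z)-(1+\alpha)t+O(1/z)$ at infinity, and $y_t$ integrates to zero over the gap between two bands. The
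coefficient of $z^{-n-1}$ in $y_t$ is $-tx$. The rate function follows from $\Psi'(x)=-p$.

\section{Distribution of the shot noise}\label{s:shot}

For $\kappa=1$, the function $\tau$ is symmetric about $1/2$. If $V=T^2-T$, there is no tight point and the two
walls are reached together, with index $1$. If $V=T-T^2$, then $\tau$ vanishes at both walls and has a single local
maximum. This gives the two ordinary transitions of \cite{VMB}.

Let $\kappa>1$. Lemma~\ref{l:cvx} settles the range above the mean, so take $V=T-T^2$. We are now outside the
monotone case. The wall $1$ is still a hard edge for all $t$, by Lemma~\ref{l:mono}.

\subsection{The possible supports}

By \eqref{R}, $zR_t(z)$ is a polynomial of degree five. Each free edge is a zero, and each gap between bands
contains a zero of order at least two. So there are at most two bands, and a two-band measure is always regular.
For one band $[M,1]$, equation \eqref{mass} and the behaviour of $y_t$ at $0$ and $\infty$ give
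\begin{gather}
y_t=\frac{h(z)}z\sqrt{\frac{z-M}{z-1}},\qquad h(z)=-2z^2+(2-M)z-\frac{\alpha t}{\sqrt M},\label{h}\\
t\Big(1+\alpha-\frac\alpha{\sqrt M}\Big)=\frac{(1-M)(3M-1)}4 .\label{tm}
\end{gather}
This is the equilibrium measure exactly when $h\le0$ on $[M,1]$ and $w\ge0$ on $(0,M)$.

\subsection{Tight points}

A tight point is a double zero $b=(2-M)/4\ge M$ of $h$. By \eqref{h} and \eqref{tm}, this means
\begin{equation}\label{Theta}
\lambda=\Theta(M):=\frac{\sqrt M(2-M)^2}{2+4M-5M^2},\qquad
(1+\alpha)t=\frac{2+4M-5M^2}8,\qquad0<M\le\frac25 .
\end{equation}
Conversely, \eqref{Theta} makes $h\le0$ everywhere, so it gives an equilibrium measure. On $(0,2/5)$,
\[
\frac{\Theta'}\Theta=\frac{(2-5M)(2-4M-M^2)}{2M(2-M)(2+4M-5M^2)}>0 ,
\]
and $\Theta(2/5)=32\sqrt{10}/175$ corresponds to $\kappa_P$. Over all times there is thus one interior zero, of
index $1$, if $\kappa<\kappa_P$. There is one edge of index $3$ if $\kappa=\kappa_P$, and no tight point if
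$\kappa>\kappa_P$. The tight point is advancing by \eqref{sig1}, since
$b\ge\frac25>\frac{32}{35}\cdot\frac25\ge\lambda\sqrt M$.

\subsection{Isolated points}

At an isolated point $b$ we have $h=-2(z-b)(z-b')$, with $b<b'<M$ and $b+b'=1-M/2$. Put $b_*=(1-M)/2$. The
condition $w_t(b)=0$ reads
\begin{equation}\label{iso}
\int_b^M(T-b')H(T)\,dT=0,\qquad H(T)=\Big(1-\frac bT\Big)\sqrt{1-\frac{2b_*}{1-T}} .
\end{equation}

We claim that $b$ is advancing. The function $w_t+tq_t$ extends harmonically off $[M,1]$, vanishes on this interval,
and differs from $\operatorname{Re}V$ by a bounded function. These properties identify it:
\[
(w_t+tq_t)(T)=(T-b_*)\sqrt{(M-T)(1-T)},\qquad T<M .
\]
So we must show $b>b_*$. Suppose that $b\le b_*$. Then $b'\ge1/2$. The function $\phi(u)=(1-u)/\sqrt{1-2u}$ increases
on $(0,1/2)$, so for $1-M<T<1/2$,
\[
\frac{H(T)}{H(1-T)}\ge\frac{\phi(b_*/T)}{\phi(b_*/(1-T))}>1 .
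\]
Pairing $T$ with $1-T$ gives $\int_b^M(T-\frac12)H\,dT<0$. This contradicts \eqref{iso} and proves the claim.

Continue the one-band signed solution through such a time by Lemma~\ref{l:reg}. The local minimum of $w$ near $b$ has
derivative $-q_t(b)<0$ in $t$. For slightly smaller $t$ the continuation is a regular equilibrium measure. For slightly
larger $t$ it violates \eqref{EL}. A one-band equilibrium measure would have to coincide with it, so there are two
bands. Thus these times are isolated, and at each of them the number of bands rises from one to two.

\subsection{Small $t$}

We next show that there is one band for all small $t$ if $\alpha>1$, and two if $\alpha\le1$. As $t\to0$, equation
\eqref{tm} leaves three possibilities along subsequences: $M\to1$; $M\to1/3$; or $M\to0$ with
$\alpha t/\sqrt M\to1/4$. The last two give $h(1/2)>0$ and are excluded.

On the remaining branch $1-M\sim2t$, and the zeros of $h$ are $b=\alpha t+O(t^2)$ and $b'\to1/2$. So this branch is the
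equilibrium measure exactly when $w(b)\ge0$. In the variable $u=(1-T)/(1-M)$, its normalized density is
$(2/\pi+O(t))\sqrt{(1-u)/u}$. The mean of $\log u$ therefore tends to $-1-\log4$. Determining $\ell_t$ from $w(1)=0$,
we get
\[
\frac{w(b)}t=(\alpha-1)\log\frac1t+\alpha-\alpha\log\alpha-1-\log2+o(1).
\]
For small $t$ this is positive if $\alpha>1$ and negative if $\alpha\le1$. The borderline $\alpha=1$ is $\kappa=3$.

\subsection{Final results for the shot noise}

Between two times with an isolated point, the number of bands must drop, and this requires a tight point. Hence the
singular values are finite in number, and Lemma~\ref{l:sing} applies to each.

Let $t$ decrease from infinity, where there is one band. An isolated point can only be reached from a two-band phase.
So there is no singular value if $\kappa>\kappa_P$, and only the multicritical one if $\kappa=\kappa_P$. If
$\kappa<\kappa_P$, the band first splits at the value given by \eqref{Theta}. After that the left band can disappear, at
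most once. By the small $t$ analysis it does so exactly when $\kappa>3$. This proves Theorem~\ref{t:shot}. \qed

\section{Conclusions}\label{s:concl}

Under \eqref{S}, and while the support grows, an interval on which the field is concave can host only one gap closure or
higher-order edge during the whole evolution of the gas. This is why $T^n$ has no more transitions than $T^2$. With
unequal leads, the two transitions above the mean give way to a multicritical point at the ratio $\kappa_n$ and are absent
beyond it. The shot noise has a similar threshold $\kappa_P$, and a second one at $\kappa=3$.

Two questions remain open here. We have not decided whether the constant $6$ in Theorem~\ref{t:count} can be lowered. We
also have no general count for unequal leads outside the monotone and convex cases; the shot noise needed a separate
argument.

\appendix
\section{The large deviation law for the density}\label{a:ld}

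We use the version of $\mathcal P_A$ given by the coarea formula on the set $\{\nabla A\ne0\}$. It is lower
semicontinuous, so an upper bound valid almost everywhere on an open set holds everywhere on it. Write \eqref{jpd} as
$A_Ne^{-\beta N^2\cS_N/2}\prod_iT_i^{\beta/2-1}$, where
\[
\cS_N=-\frac1{N^2}\sum_{i\ne j}\log|T_i-T_j|-\frac{N_2-N}{N^2}\sum_i\log T_i .
\]
Let $x_N\to x\in(\min a,\max a)$.

\emph{Upper bound.} Truncate the logarithms and use weak compactness. This gives
$\liminf\cS_N\ge\min\cS+\Psi(x)$ along any configurations with $A/N\to x$. It remains to bound $f^{*N}$, where $f$ is the
density of the image of $T^{\beta/2-1}dT$ under $a$. Since $a$ is analytic, $f$ has compact support and finitely many
integrable power singularities. So $f\in L^s$ for some $s>1$. By Young's inequality a fixed convolution power is bounded,
and $f^{*N}\le C^N$ for large $N$.

\emph{Lower bound.} Choose $p_1<p_2$ with $x(p_1)>x>x(p_2)$, and a small $\epsilon>0$. For $p\in[p_1,p_2]$ let $T_i(p)$ be
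the $(i-\frac12)/N$ quantiles of $(1-\epsilon)\mu^p+\epsilon\,dT$. They are continuous in $p$, so for large $N$ some $p_N$
gives $\sum_ia(T_i)=Nx_N$. Pass to a subsequence with $p_N\to p$. Then $x(p)=x+O(\epsilon)$.

By \eqref{R} the densities are at most $C/\sqrt{T(1-T)}$. Hence $|T_i-T_j|\ge c\,|i-j|^2/N^2$, with similar bounds on the
distances to the walls. Dominated convergence and the convexity of $\cS$ give $\limsup\cS_N\le\cS[\mu^p]+O(\epsilon)$.

Some quantile $T_k$ lies in a fixed interval on which $|a'|\ge c$. Move each of the other points by at most $N^{-5}$. A
displacement of $T_k$ of size $O(N^{-4})$ restores $A=Nx_N$, and $\cS_N$ changes by $o(1)$. The volume, the Jacobian and the
factors $T_i^{\beta/2-1}$ together cost $e^{-O(N\log N)}$. Now let $\epsilon\to0$ and use the continuity of $\Psi$.

We have shown that $\log(\mathcal P_A/A_N)=-\frac\beta2N^2(\min\cS+\Psi(x)+o(1))$. Integrating the lower bound near the mean,
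and using $\cS_N\ge\min\cS-o(1)$ everywhere, gives $\log A_N=\frac\beta2N^2(\min\cS+o(1))$. This proves \eqref{LD}.

\section{A statistic with at least $2r+4$ transitions}\label{a:ex}

Let $\kappa=1$, $d=r+2$ and $T=\sin^2(\theta/2)$. Take $a=\cos d\theta+\frac12\cos\theta$. Then $a''(T)$ is the second
derivative of a Chebyshev polynomial, with all its $r$ zeros simple and in $(0,1)$. So \eqref{S} holds.

Regard all functions as even functions on the unit circle. Let $\Lambda$ be the outward normal derivative of the harmonic
extension to the disc, so that $\Lambda\cos j\theta=j\cos j\theta$. With $f=\Lambda V$, the definition of $w_t$ gives
$\Lambda w_t=f+\pi\hr_t-t$. Take $V=a$, and put $\theta_j=j\pi/d$.

Mark with a tilde the quantities for the field $\cos d\theta$. If $t-f>s-\tilde f$ everywhere, then $w_t\le\tilde w_s$, since
$\Lambda(w_t-\tilde w_s)$ would be negative at a positive maximum. The same holds with the two fields exchanged, so
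$|\tau-\tilde\tau|\le1/2$. Also $\tilde\tau(\theta_j)$ is $d$ for even $j$ and $0$ for odd $j$. For $0\le j\le d$, let $\tau_j$
be the maximum ($j$ even) or minimum ($j$ odd) of $\tau$ on $[\theta_{j-1},\theta_{j+1}]$. It is attained inside this arc, so it
is a singular value if it is positive. The even ones are at least $d-1/2$ and the odd ones are at most $1/2$.

We separate these values by the moving plane method. Fix $0<j<d$ and let $\theta^*=2\theta_j-\theta$. On the half circle
$(\theta_j-\pi,\theta_j)$ we have $f(\theta)>f(\theta^*)$. Put $g(\theta)=w_t(\theta)-w_t(\theta^*)$. Its harmonic extension vanishes
on a diameter, so $\Lambda g\le0$ at a nonpositive minimum of $g$ over the half circle. At a negative minimum we would have
$\hr_t(\theta^*)=0$ and hence $\Lambda g>0$. Thus $g\ge0$.

Taking $t=\tau(\theta)$ gives $g(\theta)=0$ and $\Lambda g(\theta)\le0$. So $\hr_t(\theta^*)>0$, that is,
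$\tau(\theta^*)<\tau(\theta)$. Therefore $\tau_{j+1}<\tau_{j-1}$. The $d+1$ numbers $\tau_j$ are distinct, and at least $d$ of them
are positive. For $V=-a$, exchange the parities and the half circles. This gives at least $2d=2r+4$ transitions.

\end{document}
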